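\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\SMST}{\textsc{StackMST}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\SUBEXP}{\mathrm{SUBEXP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\val}{\mathrm{val}}

\title{Nearly Logarithmic Inapproximability of the Stackelberg\\
Minimum Spanning Tree Game unless $\NP\subseteq\SUBEXP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Stackelberg Minimum Spanning Tree game (\SMST), a leader prices the blue edges of an $n$-vertex graph whose red edges have fixed costs, and is paid for the blue edges of a minimum spanning tree. Cardinal et al.\ proved that the problem is APX-hard and that using a single price gives an $O(\log n)$-approximation. They asked whether a constant ratio is possible.

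We show that, unless $\NP\subseteq\SUBEXP$, their logarithmic ratio is optimal up to a power of $\log\log n$: for an absolute constant $C$, no polynomial or quasi-polynomial time algorithm has ratio $\log n/(\log\log n)^{C}$. This holds even when the red edges form a path and the blue edges form disjoint complete bipartite graphs. We also give nearly matching bounds on the time needed for a constant ratio $\rho\ge2$. Up to polynomial factors, ratio $O(\rho)$ can be reached in time $\exp(n^{1/\rho})$, whereas under the Exponential Time Hypothesis ratio $\rho$ cannot be reached in time $\exp(n^{1/(\rho(\log 2\rho)^{C})})$.
\end{abstract}

\section{Introduction}

A carrier owns some of the links that could connect a set of sites. The other links belong to competitors, whose prices are public. Once the carrier has announced its own prices, a client buys a cheapest network connecting all the sites. The simplest policy for the carrier is to charge the same amount for every link, and this can earn a logarithmic factor less than the best tariff. We ask how much of that factor an efficient algorithm can recover. Under a standard complexity assumption, the answer is almost none of it.

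The model is due to Cardinal, Demaine, Fiorini, Joret, Langerman, Newman and Weimann~\cite{CDF11}. An instance of \SMST{} is a graph $G=(V,E)$ on $n$ vertices, possibly with parallel edges, in which each edge is \emph{red} or \emph{blue}. The red edges have given nonnegative \emph{costs} and contain a spanning tree. The \emph{leader} chooses a \emph{price} $p(e)$ for each blue edge $e$. The \emph{follower} then buys a minimum spanning tree with respect to these costs and prices, breaking ties in favor of blue edges. The leader's \emph{revenue} is the total price of the blue edges bought, and $\OPT$ denotes its maximum.

The \emph{Best-out-of-$k$} algorithm of~\cite{CDF11} tries each of the $k$ distinct red costs as a common price. Its ratio is at most $\min\{k,1+\ln b,1+\ln W\}$, where $b$ is the number of blue edges and $W$ is the ratio of the largest red cost to the smallest. Parallel blue edges can be discarded, so this is $O(\log n)$. The same paper proves APX-hardness, shows that a natural linear relaxation has a logarithmic integrality gap, and names the existence of a constant factor approximation as a central open question.

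\paragraph{Related work.}
\SMST{} is NP-hard on planar graphs and polynomial on graphs of bounded treewidth~\cite{CDF13}. Bil\`o, Gual\`a, Leucci and Proietti~\cite{BGLP15} gave a $(7/4+\varepsilon)$-approximation for the case in which the leader may use every edge outside the red tree. For general instances, APX-hardness is to our knowledge the strongest published lower bound.

Briest, Hoefer and Krysta~\cite{BHK12} extended the logarithmic guarantee of a single price to general Stackelberg pricing games. When the follower buys a shortest path, the problem is APX-hard~\cite{J11}, and indeed NP-hard to approximate within $2-\varepsilon$~\cite{BCKLN10}. Stronger bounds are known for pricing problems with many customers, where the customers can encode conflicting constraints. Examples are the semi-logarithmic hardness of Demaine, Feige, Hajiaghayi and Salavatipour~\cite{DFHS08} and the trade-offs between time and ratio of Chalermsook, Laekhanukit and Nanongkai~\cite{CLN13}.

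Like~\cite{DFHS08} and the integrality gap example of~\cite{CDF11}, our instances have many price levels that can each yield about the same revenue. We also use derandomized graph products~\cite{FGLSS96,AFWZ95} and small-bias spaces~\cite{NN93}. Our algorithm rounds a configuration linear program, a standard approach to allocation problems with pairwise complementarities; see for instance~\cite{ABDR12}.

\paragraph{Our results.}
Let $\SUBEXP=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$. The assumption $\NP\not\subseteq\SUBEXP$ follows from the Exponential Time Hypothesis (ETH)~\cite{IPZ01}. Algorithms are deterministic and $\log$ has base $2$. For an absolute constant $C$, we prove the following.
\begin{enumerate}
\item Unless $\NP\subseteq\SUBEXP$, \SMST{} cannot be approximated within $\log n/(\log\log n)^C$, even in quasi-polynomial time (Sections~\ref{sec:hard} and~\ref{sec:sound}). This is our main result. Under this assumption, Best-out-of-$k$ is optimal up to a power of $\log\log n$.
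\item Under ETH, for every constant $\rho\ge2$, ratio $\rho$ cannot be reached in time $\exp(n^{1/(\rho(\log2\rho)^C)})$ (Section~\ref{sec:hard}). Ratio $O(\rho)$ can be reached in time $\exp(n^{1/\rho})$ (Section~\ref{sec:alg}). Both statements ignore factors polynomial in the input size.
\item Ratio $O(\log n/\log\log n)$ can be reached in quasi-polynomial time (Section~\ref{sec:alg}). So, unless $\NP\subseteq\SUBEXP$, the best ratio in quasi-polynomial time is $\log n/(\log\log n)^{\Theta(1)}$.
\end{enumerate}
Our reduction takes superpolynomial time, and this is to be expected. By the algorithm in item~2, no ratio that tends to infinity with $n$ is NP-hard under polynomial-time reductions, unless $\NP\subseteq\SUBEXP$.

\section{Basic Results}
\label{sec:basic}

We assume that red costs are positive, since edges of cost zero can be contracted. An \emph{offer} is a set $F$ of blue edges, with prices $p$, such that the follower buys all of $F$ when the other blue edges have infinite price. Thus $\OPT$ is the largest total price of an offer. The first lemma restates Lemmas~1 and~2 of~\cite{CDF11}.

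\begin{lemma}\label{lem:offer}
A priced set $F$ is an offer if and only if no $e\in F$ lies on a cycle made of edges of $F$ and red edges cheaper than $p(e)$. For an acyclic set $F$, the largest prices with this property are red costs, and they can be computed in polynomial time.
\end{lemma}

In particular, a subset of an offer is an offer. For the lower bound we describe solutions by nested partitions. List the red costs in \emph{decreasing} order as $\gamma_1>\dots>\gamma_k$, and let $\cP_d$ be the partition of $V$ into the components of the red edges cheaper than $\gamma_d$. A \emph{hierarchy} is a sequence of partitions $\Pi_0=\{V\},\Pi_1,\dots,\Pi_k$ of $V$ such that, for $d\ge1$, $\Pi_d$ refines $\Pi_{d-1}$ and every block of $\Pi_d$ is a union of blocks of $\cP_d$. A \emph{$d$-forest} is a set of blue edges that each lie within a block of $\Pi_{d-1}$ and that form no cycle or loop when the blocks of $\Pi_d$ are contracted.

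\begin{lemma}\label{lem:hier}
$\OPT$ is the maximum of $\sum_{d=1}^k\gamma_d|F_d|$ over all hierarchies and all choices of $d$-forests $F_d$.
\end{lemma}
\begin{proof}
Take an optimal offer, whose prices are red costs. Let $\Pi_d$ consist of the components of the edges of cost or price less than $\gamma_d$. This is a hierarchy, and by Kruskal's algorithm the purchased edges of price $\gamma_d$ form a $d$-forest.

Conversely, take a hierarchy and $d$-forests $F_d$, which are necessarily disjoint. Give price $\gamma_d$ to the edges of $F_d$ and infinite price to all other blue edges. Every edge cheaper than $\gamma_d$ lies within a block of $\Pi_d$, so Kruskal's algorithm accepts all of $F_d$.
\end{proof}

We need two standard tools. The first is a form of the PCP theorem, obtained as in~\cite{FGLSS96,AFWZ95}. We write $|\varphi|$ for the number of clauses of a formula $\varphi$.

\begin{lemma}\label{lem:pcp}
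Given a 3-CNF formula $\varphi$ and an integer $q\ge2$, one can construct in time $(q|\varphi|)^{O(1)}$ a graph $\Gamma$ whose vertices are partitioned into $N$ (possibly empty) \emph{clouds}, with the following properties. All degrees and cloud sizes are at most a positive integer $\Delta\le q^{O(1)}$. If $\varphi$ is satisfiable, some independent set meets every cloud. Otherwise, every independent set meets at most $N/q$ clouds.
\end{lemma}
\begin{proof}
By the PCP theorem~\cite{ALMSS98}, in the form given in~\cite{F98}, we may assume that every variable occurs in at most five clauses and that, if $\varphi$ is unsatisfiable, every assignment violates a fraction at least $\varepsilon_0$ of the clauses. Here $\varepsilon_0>0$ is an absolute constant. Place on the clauses an explicit regular expander of constant degree $D$ whose nontrivial normalized eigenvalues have absolute value at most $1/2$. The fraction of walks with $r$ vertices that stay in a given set of density at most $1-\varepsilon_0$ is at most $(1-\varepsilon_0/2)^r$; see~\cite[Chapter~4]{V12}. Choose $r=O(\log q)$ so that this is at most $1/q$.

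Create a cloud for each walk. Its vertices are the ways of choosing one literal from each of the $r$ clauses without choosing two complementary literals. Two vertices are adjacent if they contain complementary literals. Degrees and cloud sizes are at most $5r^2(3D)^r$. A satisfying assignment gives an independent set meeting every cloud. Conversely, an independent set extends to an assignment that satisfies all clauses of every cloud it meets.
\end{proof}

\begin{lemma}[Naor and Naor~\cite{NN93}]\label{lem:bias}
Given $r$ and $0<\varepsilon\le1/2$, one can construct a set $K$ and functions $\chi_i:K\to\{-1,1\}$, for $i\in\{0,1\}^r$, such that $|\E_\kappa\,\chi_i(\kappa)\chi_{i'}(\kappa)|\le\varepsilon$ whenever $i\ne i'$, where $\kappa$ is uniform in $K$. The size of $K$ and the time to construct it or to evaluate a function are $(r/\varepsilon)^{O(1)}$. Moreover, some involution of $K$ changes the sign of every $\chi_i$.
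\end{lemma}

Here the $\chi_i$ are the characters of an $\varepsilon$-biased space, all multiplied by one extra random sign.

\section{Complexity and Inapproximability}
\label{sec:hard}

All our lower bounds come from one reduction. Its gap is nearly linear in the number of price levels, while each level multiplies the size of the instance by only a polynomial factor.

\begin{theorem}\label{thm:red}
There is an absolute constant $C_1$ such that, given a 3-CNF formula $\varphi$ and a power of two $h\ge4$, one can construct in time $(h|\varphi|)^{O(h)}$ an instance of \SMST{} with $h+1$ red costs and $2^h\le n\le(h|\varphi|)^{C_1h}$ vertices, for which
\begin{itemize}
\item $\OPT\ge h/4$ if $\varphi$ is satisfiable;
\item $\OPT\le(\log h)^{C_1}$ if $\varphi$ is unsatisfiable.
\end{itemize}
The red edges form a path, and the blue edges form vertex-disjoint complete bipartite graphs.
\end{theorem}

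We first draw the consequences. Ratios that depend on $n$ are required to hold only for large $n$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(i)] Unless $\NP\subseteq\SUBEXP$, no quasi-polynomial time algorithm approximates \SMST{} within $\log n/(\log\log n)^C$.
\item[(ii)] Unless $\NP$ has quasi-polynomial time algorithms, no such algorithm approximates \SMST{} within $(\log n)^{1-\delta}$, for any fixed $\delta\in(0,1)$.
\item[(iii)] For every constant $\rho\ge2$, approximating \SMST{} within $\rho$ is NP-hard. Under ETH it cannot be done in time $\exp(n^{1/(\rho(\log2\rho)^C)})$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}
\begin{proof}
Any ratio below $g=h/(4(\log h)^{C_1})$ distinguishes the two cases of Theorem~\ref{thm:red}.

For (i), fix $\varepsilon>0$ and take $h=\Theta(|\varphi|^\varepsilon)$. Then $h\le\log n\le O_\varepsilon(h\log h)$. If $C\ge C_1+2$, the ratio is less than $g$ for large $\varphi$. An algorithm running in time $2^{O((\log n)^c)}$, with $c\ge1$, then decides $\varphi$ in time $2^{O(|\varphi|^{2c\varepsilon})}$. As $\varepsilon$ is arbitrary, $\NP\subseteq\SUBEXP$.

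For (ii), take $h=\Theta((\log|\varphi|)^{2/\delta})$. Then $n$ is quasi-polynomial in $|\varphi|$ and $\log n=O(h^{1+\delta/2})$, so $(\log n)^{1-\delta}=O(h^{1-\delta/2})=o(g)$.

For (iii), some $h\le\rho(\log2\rho)^{O(1)}$ gives $g>\rho$. The reduction is then polynomial, and $n\le|\varphi|^{2C_1h}$ for large $\varphi$. An algorithm running in time $\exp(n^{1/(4C_1h)})$ would decide $\varphi$ in time $\exp(O(\sqrt{|\varphi|}))$, contrary to ETH~\cite{IPZ01}.
\end{proof}

The idea of the reduction is as follows. Vertices are strings, divided into a left side and a right side, and the red edges group them by prefixes. To earn revenue at many depths, the leader must repeatedly cut the graph into small blocks while keeping the two sides in proportion inside each block. Each string is divided into intervals called tiles. The start of a tile poses a partitioning problem derived from $\varphi$. The end of the tile tests the leader's partition, and a bad partition upsets the proportions. The leader might try to escape the tests by skipping depths, or by cutting off only a few blocks at each depth. To prevent this we use tiles of all dyadic lengths, and the length of a tile is written at its end.

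\paragraph{Parameters.}
Write $h=2^m$, $M=m+1$ and $q=56M$. Let $\Gamma$, $N$ and $\Delta$ be given by Lemma~\ref{lem:pcp}, and put
\[
w=q\Delta^2,\qquad T=2qwh^2,\qquad \varepsilon=\frac1{128w^2Th}.
\]
Thus $w=M^{O(1)}$ and $\log T=O(M)$. By taking disjoint copies of $\Gamma$, we may assume that $q$ divides $N$ and that $N>4wTh$. Put $A=N+N/q$. We write $[A]$ for $\{1,\dots,A\}$.

\paragraph{Items.}
A \emph{slot} is an object with a \emph{coordinate} and a \emph{sign} $\pm1$. The coordinates are the clouds, the edges of $\Gamma$, and one dummy coordinate. A \emph{neutral pair} consists of two dummy slots of opposite signs. We create the following disjoint sets of slots, called \emph{items}:
\begin{itemize}
\item for each cloud $i$, a \emph{carrier} with a slot $(i,+)$ and $w-\Delta-1$ neutral pairs;
\item for each vertex $v$ of a cloud $i$, a \emph{vertex item} with a slot $(i,-)$, a slot $(e,-)$ for each edge $e$ at $v$, and $\Delta-\deg v$ neutral pairs;
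\item for each edge $e$ of $\Gamma$, an \emph{edge item} with a single slot $(e,+)$;
\item one \emph{filler}, described next.
\end{itemize}
A set of items is \emph{balanced} if it has equally many positive and negative slots in every coordinate. The filler first receives the fewest slots that make the set of all items balanced. At that point there are at most $N\Delta+N\Delta^2+N(w-\Delta-1)=Aw-N$ pairs of opposite slots. It then receives neutral pairs until there are exactly $2Aw$ slots in all. So the filler has at least $2N$ slots. The number of slots outside the carriers is
\begin{equation}\label{eq:light}
2Aw-N(2w-2\Delta-1)=N(2\Delta^2+2\Delta+1)\le 5Nw/q.
\end{equation}
The \emph{bundle} of a vertex $v$ of $\Gamma$ consists of its vertex item, the carrier of its cloud, and the items of the edges at $v$. It is balanced and has exactly $2w$ slots.

We apply Lemma~\ref{lem:bias} with our value of $\varepsilon$. The indices are the pairs consisting of a list of at most $h$ slots and a coordinate, so $r=O(h\log(Aw))$.

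\paragraph{Words.}
From now on, an \emph{interval} is a dyadic interval $I=[a,t]\subseteq[h]$, that is, one whose length $|I|$ is a power of two dividing $t$. There are $2h-1$ intervals, and any two are nested or disjoint. Let $\nu(t)$ be the exponent of $2$ in $t$. We will use the following count twice:
\begin{equation}\label{eq:count}
\begin{gathered}
\text{for $0<t<h$, exactly $\nu(t)+1$ intervals end at $t$, and as many start at $t+1$;}\\
\text{exactly $M$ intervals start at $1$, and exactly $M=\nu(h)+1$ end at $h$.}
\end{gathered}
\end{equation}

A \emph{left word} of length $t$, where $0\le t\le h$, is a string of $4t$ symbols
\[
x_1s_1\kappa_1j_1\ \cdots\ x_ts_t\kappa_tj_t,
\qquad x_d\in[A],\quad s_d\in\{0,\dots,\nu(d)\},\quad \kappa_d\in K,\quad j_d\in[w].
\]
Its \emph{tiles} are intervals that partition $[t]$, and they are read from right to left. The last tile is the interval of length $2^{s_t}$ ending at $t$. The others are the tiles of the prefix of length $t-2^{s_t}$.

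A \emph{route} for $I=[a,t]$ is a string $\omega=s_a\kappa_aj_a\,x_{a+1}\cdots j_{t-1}\,x_t$ over the same alphabets; it is empty if $a=t$. A left word whose last tile is $I$ has the form
\[
u\;x\;\omega\;s\;\kappa\;j,
\]
where $u$ is a left word of length $a-1$, $\omega$ is a route for $I$, and $s=\log|I|$.

\emph{Right words} are defined recursively. There is one empty right word, distinct from the empty left word. A right word of length $t$ with last tile $I=[a,t]$ is a string
\[
z\;y\;\omega\;s\;\kappa\;\sigma,
\]
where $z$ is a right word of length $a-1$, $y$ is an item, $\omega$ is a route for $I$, $s=\log|I|$, $\kappa\in K$, and $\sigma$ is a slot of $y$ that is \emph{admissible} for $(z,\kappa)$. A slot with coordinate $c$ is admissible if its sign equals $\chi_{z,c}(\kappa)$, where $\chi_{z,c}$ is the function indexed by the list of slots in $z$ and by $c$. The tiles of this word are those of $z$ followed by $I$.

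Exactly half of the slots of a balanced set are admissible for any $(z,\kappa)$. Hence there are $Aw$ choices for $(y,\sigma)$, just as there are for $(x,j)$. The \emph{trace} of a word is obtained by blanking out the first and last symbol of each tile, that is, $x$ and $j$, or $y$ and $\sigma$. A trace with $r$ tiles belongs to exactly $(Aw)^r$ left words and $(Aw)^r$ right words. We write $U_t$ for the number of left words of length $t$, which is also the number of right words of that length. Distinct right words with the same trace have distinct lists of slots, because a slot determines its item.

\paragraph{The instance.}
The vertices are the left and right words of length $h$. A left vertex and a right vertex are joined by a blue edge if they have the same trace.

For $d\in[h]$, a \emph{node of depth $d$} is a string formed by the first $4d-3$ symbols of some vertex. We identify it with the set of vertices that begin with it. Let $\cP_d$ be the partition into nodes of depth $d$, and let $\cP_{h+1}$ be the partition into single vertices. There are $n_d=AU_{d-1}$ left nodes of depth $d$. Put $\gamma_d=1/n_d$ for $d\in[h]$ and $\gamma_{h+1}=1/n$. Order the vertices lexicographically, and join each two consecutive vertices by a red edge of cost $\gamma_d$, where $\cP_d$ is the first partition that separates them. The partitions $\cP_d$ are then those of Section~\ref{sec:basic}.

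We have $2^h\le n\le2(AM|K|w)^h\le(h|\varphi|)^{O(h)}$, and the instance can be written down in time $(h|\varphi|)^{O(h)}$. It remains to bound its revenue.

\begin{proposition}\label{prop:yes}
If $\varphi$ is satisfiable, then $\OPT\ge h/4$.
\end{proposition}
\begin{proof}
An independent set with one vertex in each cloud gives disjoint bundles $Q_1,\dots,Q_N$. For each $(z,\kappa)$, every bundle has exactly $w$ admissible slots. So we can fix a bijection from $[A]\times[w]$ to the admissible slots that maps $\{x\}\times[w]$ onto those of $Q_x$ for every $x\le N$. Define a trace-preserving bijection $\psi$ from left words to right words recursively, by
\[
\psi(u\,x\,\omega\,s\,\kappa\,j)=\psi(u)\,y\,\omega\,s\,\kappa\,\sigma .
\]
Here $\sigma$ is the image of $(x,j)$ under the bijection for $(\psi(u),\kappa)$, and $y$ is the item containing $\sigma$. For $d\in[h]$, let $\Pi_d$ be the finest partition that keeps each node of depth $d$ in one block and keeps each left vertex with its image under $\psi$. With $\Pi_{h+1}=\cP_{h+1}$, this is a hierarchy.

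Call a left node of depth $d$ \emph{regular} if $x_a\le N$ for every interval $[a,t]$ containing $d$. We claim that a regular node is the only left node in its block of $\Pi_d$. Let $v$ be a vertex of a regular node, and let $[a,t]$ be its tile containing $d$. Write the node as $u\,x\,\omega'$, where $u$ has length $a-1$. Then $\psi(v)$ lies in a right node $\psi(u)\,y\,\omega'$ with $y\in Q_x$. This right node determines $a$, the last position that holds an item. It therefore determines $\psi(u)$, $u$ and $\omega'$, and it determines $x$ because $y\in Q_x$. So all its vertices are images of vertices of the same left node, and the claim follows.

Now let $u$ be a left word of length $d-1$ such that $x_a\le N$ for every interval $[a,t]$ containing $d$ with $a<d$. At least $(N/A)^mU_{d-1}$ words qualify. The nodes $u\,x$ with $x\in[N]$ are regular, and they lie in one block of $\Pi_{d-1}$. Complete them to vertices $v_1,\dots,v_N$ by a common suffix in which $s_d=\dots=s_h=0$. Then $\{d\}$ is a tile, so these vertices have the same trace. The blue edges joining $\psi(v_1)$ to $v_2,\dots,v_N$ form a star on $N$ blocks of $\Pi_d$. Different words $u$ use different blocks, so the stars form a $d$-forest $F_d$ with
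\[
\gamma_d|F_d|\ge\frac{N-1}{A}\Bigl(\frac NA\Bigr)^m\ge\frac12\Bigl(1-\frac Mq\Bigr)\ge\frac14 .
\]
Summing over $d\in[h]$ and applying Lemma~\ref{lem:hier} gives the result.
\end{proof}

\section{The Revenue of Unsatisfiable Instances}
\label{sec:sound}

Throughout this section $\varphi$ is unsatisfiable. This assumption enters only through the next lemma, which says that few slots can be packed into nearly balanced sets, even when many copies of the items are available.

Let $Z$ be a finite set, and let $Y$ be a set of pairs $(z,y)$ with $z\in Z$ and $y$ an item. Let $\|Y\|$ be the total number of slots over all pairs of $Y$. For a coordinate $c$, let $\delta_{z,c}(Y)$ be the sum of the signs of the slots with coordinate $c$ in the items $y$ with $(z,y)\in Y$. We call $Y$ \emph{quiet} if it contains no copy of the filler and
\[
\sum_{z,c}\delta_{z,c}(Y)^2\le\frac{\|Y\|}{8w}.
\]

\begin{lemma}\label{lem:quiet}
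Any family of disjoint quiet sets has at most $(7/q)\cdot2Aw|Z|$ slots in total.
\end{lemma}
\begin{proof}
Let $S$ be the total number of slots. Suppose that a set $Y$ of the family contains copy $z$ of the carrier of cloud $i$. Say that a vertex $v$ of that cloud \emph{serves} this carrier if $Y$ contains copy $z$ of the item of $v$ and $\delta_{z,e}(Y)=0$ for every edge $e$ at $v$. In that case, for each such edge $e=vv'$, the set $Y$ contains copy $z$ of the item of $e$ and does not contain copy $z$ of the item of $v'$. As the sets are disjoint, the vertices that serve in copy $z$ are independent in $\Gamma$. Thus at most $|Z|N/q$ carriers are served.

If a carrier in $Y$ is not served, then either $\delta_{z,i}(Y)=1$, or $\delta_{z,e}(Y)\ne0$ for an edge $e$ with an end in cloud $i$. Each nonzero value $\delta_{z,c}(Y)$ accounts for at most two carriers. So the family has at most $S/(4w)$ unserved carriers. By~\eqref{eq:light},
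\[
S\le2w\Bigl(\frac{|Z|N}q+\frac S{4w}\Bigr)+\frac{5|Z|Nw}q ,
\]
which gives $S\le14|Z|Nw/q$.
\end{proof}

\paragraph{States and cells.}
Fix a hierarchy and $d$-forests $F_d$ that attain $\OPT$ in Lemma~\ref{lem:hier}. Every word extends to a vertex, so a word of length $t$ determines a block of $\Pi_t$. A \emph{state at time $t$} is a maximal set of words of length $t$ that have the same trace and the same block of $\Pi_t$. We write $L(C)$ and $R(C)$ for the numbers of left and right words in a state $C$. At time $0$ there is one state, with $L=R=1$.

Let $I=[a,t]$ be an interval, $C$ a state at time $a-1$, and $\omega$ a route for $I$. Consider the strings $u\,x\,\omega$ and $z\,y\,\omega$, where $u$ and $z$ are left and right words of $C$, $x\in[A]$, and $y$ is an item. All of them are nodes of depth $t$, since each slot is admissible for some $\kappa$. Grouping them by their blocks in $\Pi_t$ gives the \emph{cells} of $(I,C,\omega)$. Cells of different triples are regarded as different, and each cell of $I$ has \emph{weight} $1/n_t$.

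We write $\ell(Y)$ for the number of left nodes of a cell $Y$. Its right nodes form a set of pairs $(z,y)$, so $\|Y\|$, $\delta_{z,c}(Y)$ and quietness are defined. A state or cell is \emph{mixed} if it has both left and right members.

For $\kappa\in K$, let $Y^\kappa$ be the set of words obtained from the nodes of $Y$ by appending $s=\log|I|$, $\kappa$, and any permitted last symbol. The nonempty sets $Y^\kappa$ are exactly the states at time $t$ with last tile $I$, and each arises once. In particular, \emph{a state determines the cell and the preceding state of each of its tiles}. We have
\begin{equation}\label{eq:step}
L(Y^\kappa)=w\,\ell(Y),\qquad R(Y^\kappa)=\frac{\|Y\|+S_Y(\kappa)}2,\qquad
\text{where } S_Y=\sum_{z,c}\delta_{z,c}(Y)\,\chi_{z,c}.
\end{equation}
The distribution of $S_Y(\kappa)$ is symmetric about $0$. Summing over the cells of $(I,C,\omega)$ gives, for every $\kappa$,
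\begin{equation}\label{eq:cons}
\sum_YL(Y^\kappa)=Aw\,L(C),\qquad\sum_YR(Y^\kappa)=Aw\,R(C).
\end{equation}

\begin{lemma}\label{lem:cells}
$\OPT$ is at most $1$ plus the total weight of the cells of the triples $(I,C,\omega)$ in which $C$ is mixed.
\end{lemma}
\begin{proof}
The edges of $F_{h+1}$ earn less than $1$. Let $e\in F_d$ with $d\le h$, and let $I=[a,t]$ be the tile containing $d$ in the common trace of its ends. The ends of $e$ lie in one block of $\Pi_{d-1}$, and hence in one block of $\Pi_{a-1}$. So their prefixes $u$ and $z$ of length $a-1$ belong to one state $C$, which is mixed. Their nodes of depth $d$ have the form $u\,x\,\omega'$ and $z\,y\,\omega'$. For each of the $n_t/n_d$ routes $\omega$ for $I$ that extend $\omega'$, draw a copy of $e$ of weight $1/n_t$ between the cells of $(I,C,\omega)$ containing $u\,x\,\omega$ and $z\,y\,\omega$. The copies of $e$ have total weight $\gamma_d$.

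It suffices to show that the copies drawn for one triple form a forest on its cells. Suppose they contain a cycle or loop, and let $d$ be least such that it uses a copy of an edge of $F_d$. Map each cell to the block of $\Pi_d$ containing it. Copies of edges of $F_{d'}$ with $d'>d$ become loops. Each copy of an edge of $F_d$ joins the same two blocks as that edge, and no edge has two copies in one triple. We obtain a nonempty closed trail in $F_d$ with the blocks of $\Pi_d$ contracted, a contradiction.
\end{proof}

\paragraph{Potentials.}
Let $f(L,R)$ be a nonnegative function of $L,R\ge0$ that is homogeneous of degree one, and abbreviate $f(L(C),R(C))$ to $f(C)$. For an interval $I=[a,t]$ and a state $C$ at time $a-1$, define
\[
\loss_f(I,C)=f(C)-\frac1{Aw}\,\E_{\omega,\kappa}\sum_Yf(Y^\kappa),
\]
where $\omega$ and $\kappa$ are uniform and $Y$ ranges over the cells of $(I,C,\omega)$. For a function $g$ of such pairs $(I,C)$, write
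\[
\langle g\rangle=\sum_{I=[a,t]}\ \sum_C\frac{g(I,C)}{U_{a-1}} .
\]
For example, $\langle R\rangle=2h-1$. Although there are about $2h$ intervals, the total loss is only logarithmic in $h$.

\begin{lemma}\label{lem:tele}
$\langle\loss_f\rangle\le M\,f(1,1)$.
\end{lemma}
\begin{proof}
Let $\Phi_t=\sum_Cf(C)/U_t$, the sum being over the states at time $t$. For $I=[a,t]$, let $\Phi_I=\Phi_{a-1}-\sum_C\loss_f(I,C)/U_{a-1}$. There are $n_t/(AU_{a-1})$ routes for $I$, so $\Phi_I$ equals the sum of $f$ over the states at time $t$ with last tile $I$, divided by $n_t|K|w$. Since $U_t=(\nu(t)+1)\,n_t|K|w$, the values $\Phi_I$ of the intervals ending at $t$ add up to $(\nu(t)+1)\Phi_t$. By~\eqref{eq:count},
\[
\langle\loss_f\rangle=\sum_{I=[a,t]}(\Phi_{a-1}-\Phi_I)=M\Phi_0-M\Phi_h\le M\,f(1,1).\qedhere
\]
\end{proof}

\paragraph{A random left vertex.}
We count mixed cells by following a uniformly random left vertex, whose symbols are independent. For each interval $I=[a,t]$, let $Y_I$ be the cell of $I$ that contains its node of depth $t$. This cell is defined whether or not $I$ is a tile, and it depends only on the symbols before $s_t$.

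Call an interval \emph{tiled} if it contains a tile of the vertex. A tiled interval is a union of tiles, and one half of an interval is tiled if and only if the other half is.

\begin{lemma}\label{lem:tiles}
\begin{enumerate}
\item[(a)] The events that $I=[a,t]$ is a tile and that $I$ is tiled depend only on $s_t,\dots,s_h$. The first has probability $1/M$.
\item[(b)] If an interval $J$ contains the tile $I$, then $\ell(Y_J)\le\ell(Y_I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Whether a tile ends at $t$ depends only on $s_{t+1},\dots,s_h$. The interval $I$ is a tile if and only if this happens and $2^{s_t}=|I|$, and it is tiled if and only if this happens and $2^{s_t}\le|I|$. We compute the probability by downward induction on $t$, the case $t=h$ being clear. For $t<h$, a tile ends at $t$ exactly when one starts at $t+1$. By~\eqref{eq:count} and induction, this has probability $(\nu(t)+1)/M$. Independently, $2^{s_t}=|I|$ has probability $1/(\nu(t)+1)$.

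(b) Let $J$ start at $a$. Two left nodes of $Y_J$ have the form $u\,x\,\omega$ and $u'x'\omega$, where $u$ and $u'$ have the same trace. They lie in a common block of $\Pi_d$ for every $d$ up to the end of $J$. If $I$ starts at $a$, their truncations to the last depth of $I$ are therefore in the same cell of $I$. If $I$ starts later, then an earlier tile starts at $a$, so $x$ and $x'$ are blanked out in the traces of the prefixes preceding $I$. These prefixes belong to one state, and again the truncations are in the same cell. Truncation retains $u$ and $x$, so it maps the left nodes of $Y_J$ injectively into $Y_I$.
\end{proof}

Fix $\tau\in[h]$. A tile $I$ is \emph{tight} if $Y_I$ is mixed and $\ell(Y_I)\le\tau$. The next lemma says that the leader cannot make tight tiles likely in an interval without losing potential. We use
\[
f(L,R)=L^{1-\theta}R^\theta+L^\theta R^{1-\theta},\qquad\theta=\frac1{\log T}\le\frac12 .
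\]
By~\eqref{eq:cons} and H\"older's inequality, $\loss_f$ is nonnegative.

\begin{lemma}\label{lem:key}
Let $J=[a,t]$ be an interval and $C$ a state at time $a-1$, with $L=L(C)>0$ and $R=R(C)$. Let $P(J,C)$ be the probability that $J$ contains a tight tile, given that $J$ is tiled and that the prefix of length $a-1$ belongs to $C$. Then
\[
L\cdot P(J,C)\le\frac{28}q\,L+\frac RT+\frac{256\,w^2\tau}\theta\,\loss_f(J,C).
\]
\end{lemma}
\begin{proof}
If $R>TL$, the term $R/T$ suffices.

Suppose next that $L>TR$. Condition on $s_a,\dots,s_h$, and consider a tile $I\subseteq J$ preceded in $J$ by $r$ tiles. Condition also on the unblanked symbols from position $a$ onwards. At the last depth of $I$, the state $C$ then extends to $L(Aw)^rA$ equally likely left nodes and to at most $R(Aw)^r\cdot2Aw$ right nodes. These nodes form a union of cells of $I$, and each mixed cell contains a right node. So $I$ is tight with probability at most $2w\tau R/L\le2wh/T$. As $J$ has at most $h$ tiles, $P(J,C)\le2wh^2/T=1/q$.

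We may now assume that $1/T\le R/L\le T$. Fix a route $\omega$ for $J$. For each cell $Y$ of $(J,C,\omega)$, put
\[
\alpha_Y=\frac{\ell(Y)}{AL},\qquad
\beta_Y(\kappa)=\frac{R(Y^\kappa)}{AwR},\qquad
\bar\beta_Y=\E_\kappa\,\beta_Y(\kappa)=\frac{\|Y\|}{2AwR},
\]
and let $H_Y=\E_\kappa\bigl(\sqrt{\alpha_Y}-\sqrt{\beta_Y(\kappa)}\bigr)^2$. By~\eqref{eq:cons}, both $\alpha$ and $\beta(\kappa)$ are probability distributions on the cells. We use the refined Young inequality of Kittaneh and Manasrah~\cite{KM10}, which follows from the weighted arithmetic-geometric mean inequality:
\[
(1-\theta)\alpha+\theta\beta-\theta(\sqrt\alpha-\sqrt\beta)^2=(1-2\theta)\alpha+2\theta\sqrt{\alpha\beta}\ \ge\ \alpha^{1-\theta}\beta^\theta .
\]
It gives $1-\E_\kappa\sum_Y\alpha_Y^{1-\theta}\beta_Y(\kappa)^\theta\ge\theta\sum_YH_Y$, and the same bound with the exponents exchanged. Since $T^\theta=2$, we have $L^{1-\theta}R^\theta\ge L/2$ and $L^\theta R^{1-\theta}\ge R/2$. Hence
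\begin{equation}\label{eq:hell}
\loss_f(J,C)\ge\frac\theta2\,(L+R)\,\E_\omega\sum_YH_Y .
\end{equation}

Call $Y$ \emph{small} if $1\le\ell(Y)\le\tau$. By Lemma~\ref{lem:tiles}(b), if $J$ contains a tight tile then $Y_J$ is small. By Lemma~\ref{lem:tiles}(a), conditioning on $J$ being tiled does not affect $Y_J$. Thus
\begin{equation}\label{eq:small}
P(J,C)\le\E_\omega\sum_{Y\text{ small}}\alpha_Y .
\end{equation}
We divide the small cells into three classes.

\smallskip
\emph{Class 1: $\bar\beta_Y\notin[\alpha_Y/4,4\alpha_Y]$.} The function $\beta\mapsto(\sqrt\alpha-\sqrt\beta)^2$ is convex, so $H_Y\ge(\sqrt{\alpha_Y}-\bar\beta_Y^{1/2})^2\ge\alpha_Y/4$.

\smallskip
\emph{Class 2: the other small cells that are quiet.} By Lemma~\ref{lem:quiet}, their values $\bar\beta_Y$ add up to at most $7/q$. So their values $\alpha_Y$ add up to at most $28/q$.

\smallskip
\emph{Class 3: the remaining small cells.} Here $\alpha_Y/4\le\bar\beta_Y\le4\alpha_Y$ gives
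\[
0<\|Y\|\le8w\,\ell(Y)R/L\le8wTh<2N,
\]
so $Y$ contains no filler. As $Y$ is not quiet, $\sum_{z,c}\delta_{z,c}(Y)^2>\|Y\|/(8w)$. The right words of $C$ have distinct lists of slots, so the functions $\chi_{z,c}$ in~\eqref{eq:step} have distinct indices. By Lemma~\ref{lem:bias} and the choice of $\varepsilon$,
\[
\E_\kappa S_Y(\kappa)^2\ge\frac{\|Y\|}{8w}-\varepsilon\|Y\|^2\ge\frac{\|Y\|}{16w}.
\]
Let $\xi=S_Y(\kappa)/\|Y\|\in[-1,1]$. At $\kappa$ and at its image under the involution, $\beta_Y$ takes the values $\bar\beta_Y(1\pm\xi)$. The average of the two corresponding squares in $H_Y$ is at least $\bar\beta_Y(\sqrt{1+\xi}-\sqrt{1-\xi})^2/4\ge\bar\beta_Y\xi^2/4$. Therefore
\[
H_Y\ge\frac{\bar\beta_Y}{64w\|Y\|}=\frac1{128Aw^2R},
\qquad\text{and so}\qquad
L\alpha_Y\le\frac\tau A\le128\,w^2\tau R\,H_Y .
\]

Adding the three classes, we get
\[
L\sum_{Y\text{ small}}\alpha_Y\le\frac{28}q\,L+128\,w^2\tau\,(L+R)\sum_YH_Y .
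\]
We average over $\omega$ and apply~\eqref{eq:hell} and~\eqref{eq:small}.
\end{proof}

The term $28/q$ allows the leader some tight tiles at no cost in potential. It is too small for these tiles to multiply, because each tight tile lies in only $m$ larger intervals.

\begin{lemma}\label{lem:tight}
The number $X$ of tight tiles of a random left vertex satisfies $\E X=O(\tau w^2M^2)$.
\end{lemma}
\begin{proof}
Let $J=[a,t]$ range over the second halves of intervals, and let $J^-$ be the corresponding first half. Let $\mathcal A_J$ be the event that $J^-$ contains a tight tile, and $\mathcal B_J$ the event that both $J^-$ and $J$ do. Two consecutive tight tiles lie in different halves of the smallest interval containing both, and different consecutive pairs give different intervals. Also, a tile lies in at most $m$ first halves. Hence
\begin{equation}\label{eq:branch}
\E X\le1+\sum_J\Pr[\mathcal B_J]\qquad\text{and}\qquad\sum_J\Pr[\mathcal A_J]\le m\,\E X .
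\end{equation}

The event $\mathcal A_J$ implies that $J$ is tiled. When $J$ is tiled, a tile ends at $a-1$, so the state at time $a-1$ determines the tiles in $J^-$ and their cells. Thus there is a family $\mathcal C_J$ of states such that $\mathcal A_J$ occurs exactly when $J$ is tiled and the state at time $a-1$ is in $\mathcal C_J$. These two conditions are independent by Lemma~\ref{lem:tiles}(a). Using Lemma~\ref{lem:key} and the nonnegativity of the losses,
\begin{align*}
\Pr[\mathcal B_J]&=\Pr[J\text{ is tiled}]\sum_{C\in\mathcal C_J}\frac{L(C)}{U_{a-1}}\,P(J,C)\\
&\le\frac{28}q\Pr[\mathcal A_J]+\sum_C\frac1{U_{a-1}}\Bigl(\frac{R(C)}T+\frac{256\,w^2\tau}\theta\,\loss_f(J,C)\Bigr).
\end{align*}
Now $28m/q\le1/2$ and $\langle R\rangle/T\le1$, and Lemma~\ref{lem:tele} gives $\langle\loss_f\rangle\le2M$. Summing over $J$ and using~\eqref{eq:branch}, we obtain
\[
\E X\le2+\tfrac12\,\E X+512\,w^2\tau M\log T .
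\]
The lemma follows, since $\log T=O(M)$.
\end{proof}

\begin{proposition}\label{prop:no}
If $\varphi$ is unsatisfiable, then $\OPT=O(w^2M^4)$.
\end{proposition}
\begin{proof}
We bound the weight of the cells in Lemma~\ref{lem:cells}, beginning with those that are not mixed. Let $f_0(L,R)=L+R$ if $LR>0$, and $f_0(L,R)=0$ otherwise. If $C$ is not mixed, then $\loss_{f_0}(I,C)=0$. If $C$ is mixed, then~\eqref{eq:step} and~\eqref{eq:cons} give
\[
\loss_{f_0}(I,C)\ge\frac1{Aw}\,\E_\omega\sum_{Y\text{ not mixed}}\Bigl(w\,\ell(Y)+\frac{\|Y\|}2\Bigr)
\ge\frac{\E_\omega\,\#\{Y\text{ not mixed}\}}{2Aw}.
\]
Over all routes, these cells have total weight $\E_\omega\#\{Y\text{ not mixed}\}/(AU_{a-1})$. By Lemma~\ref{lem:tele}, their weight over all $I$ and all mixed $C$ is at most $2w\langle\loss_{f_0}\rangle\le4wM$.

A cell $Y$ of $I=[a,t]$ equals $Y_I$ with probability $\ell(Y)/n_t$. So the cells with $\ell(Y)>h$ have weight at most $1/h$ for each interval, and at most $2$ in total.

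Finally, let $\tau\in\{1,2,4,\dots,h\}$. The mixed cells with $\tau/2<\ell(Y)\le\tau$ have total weight at most
\[
\frac2\tau\sum_I\Pr[\,Y_I\text{ is mixed and }\ell(Y_I)\le\tau\,]=\frac{2M}\tau\,\E X=O(w^2M^3),
\]
by Lemmas~\ref{lem:tiles}(a) and~\ref{lem:tight}. There are $M$ values of $\tau$.
\end{proof}

Since $w=M^{O(1)}$ and $M=1+\log h$, Propositions~\ref{prop:yes} and~\ref{prop:no} complete the proof of Theorem~\ref{thm:red}.

\section{The Best-Window Algorithm}
\label{sec:alg}

We now show that the bounds of Theorem~\ref{thm:hard} on the running time cannot be improved much. Best-out-of-$k$ keeps a single price. The algorithm below keeps a window of prices, and loses only a constant factor within that window.

\begin{theorem}\label{thm:alg}
For every integer $r\ge1$, \SMST{} can be approximated within $O(1+(\log n)/r)$ in time $n^{O(2^r)}$ times a polynomial in the input size.
\end{theorem}
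\begin{proof}
In an optimal offer, the edges cheaper than $\OPT/(2n)$ earn at most $\OPT/2$. Hence there is a red cost $c$ such that the set $F$ of its edges with prices in $[c,2^rc)$ has total price $p(F)=\Omega(\OPT/(1+(\log n)/r))$. The algorithm tries every $c$. We show that for this value it finds an offer of revenue at least $p(F)/9$.

Contract the red edges cheaper than $c$, and discard blue loops and parallel copies of blue edges. Keep only the $n'$ vertices that meet a blue edge. Join each two of them by a red edge whose cost is the minimum, over red paths between them, of the largest cost on the path. Call the result $G'$. By Lemma~\ref{lem:offer}, $F$ gives an offer in $G'$, and every offer in $G'$ gives one in $G$. The common price $c$ earns at least $cn'/2$.

Let $s=2^{r+1}$. For each nonempty set $X$ of at most $s$ vertices of $G'$, identify all vertices outside $X$ and find an optimal offer $F_X$ in the resulting graph by enumeration. Let $\val(X)$ be its revenue. Every edge of $F_X$ has an end in $X$. Solve the linear program
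\[
\Lambda=\max\Bigl\{\sum_X\val(X)\,\xi_X\ :\ \sum_{X\ni v}\xi_X\le1\text{ for every vertex }v,\quad\xi\ge0\Bigr\}.
\]

Select each $X$ independently with probability $\xi_X/4$. For a selected set $X$, keep an edge of $F_X$ if neither of its ends lies in another selected set. Each edge of $F_X$ is kept with probability at least $\xi_X/8$. The edges kept from other sets become loops when the vertices outside $X$ are identified, so by Lemma~\ref{lem:offer} the kept edges form an offer. Its expected revenue is at least $\Lambda/8$. This expectation is an explicit sum of products of selection probabilities and their complements, so the method of conditional expectations finds such an offer deterministically. We output the better of this offer and the common price $c$.

It remains to prove that $p(F)\le\Lambda+cn'/2$. Run Kruskal's algorithm on $F$ and the red edges of $G'$. Each $e\in F$ merges two components. Let $X_e$ be the smaller one, with ties broken arbitrarily. The sets $X_e$ are distinct, and any two are nested or disjoint. At most $n'/s$ merges join two components that both have more than $s$ vertices. So the edges with $|X_e|>s$ earn at most $2^rc\,n'/s=cn'/2$.

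Let $X=X_e$ be maximal among the sets $X_{e'}$ of size at most $s$. Apart from $e$, the edges $e'$ with $X_{e'}\subseteq X$ lie inside $X$ and have price at most $p(e)$. No red edge cheaper than $p(e)$ leaves $X$. Identifying the vertices outside $X$ therefore creates no cycle forbidden by Lemma~\ref{lem:offer} through any of these edges, including $e$, and $\val(X)$ is at least their total price. The maximal sets are disjoint, so setting $\xi_X=1$ on them gives a feasible solution of value at least $p(F)-cn'/2$.
\end{proof}

For a constant $\rho\ge2$, taking $r=\lceil(\log n)/(2\rho)\rceil$ gives ratio $O(\rho)$ in time $\exp(n^{1/\rho})$, up to a polynomial factor. Taking $r=\lceil\log\log n\rceil$ gives ratio $O(\log n/\log\log n)$ in quasi-polynomial time.

We have not tried to optimize the constant $C$ in Theorem~\ref{thm:hard}, which depends on the constants in Lemma~\ref{lem:pcp}. Finding the correct power of $\log\log n$ remains open.

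\end{document}
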